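# Optimal Convergence Rates of Subtraction-Free Distributed Gradient Methods for Smooth Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— A network of agents minimizes a sum of convex costs with $L$-Lipschitz, bounded gradients. The agents communicate through a fixed symmetric stochastic matrix $W$ whose second largest eigenvalue $\lambda$ lies in $(0,1)$. We call a method subtraction-free if it builds its iterates from negative gradients using only multiplications by $W$ and nonnegative linear combinations, with coefficients common to all agents. Memory and local computation are unlimited. We prove that the best worst-case optimality gap of such methods after $k$ communication rounds, in unrestricted dimension, is $\Theta(\log^2 k/k^2)$. If $\lambda$ has an eigenvector without zero entries, the optimal gap per agent is asymptotic to $LR^2\big(\log k/(k\log(1/\lambda))\big)^2$, where $R$ bounds the initial distance to a solution. Allowing signed coefficients that cancel by a factor of at most $k^\theta$, $0\le\theta<1$, multiplies this expression by exactly $(1-\theta)^2$. On vertex-transitive networks, for locally strongly convex costs with a sufficiently large gradient bound, the best subtraction-free rate is $\exp(-\Theta(\sqrt k))$, which rules out linear convergence.**

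***Keywords*— Consensus, Distributed optimization, Gradient methods, Lower bounds, Minimax rates.**

## I. INTRODUCTION

We study $N$ agents, linked by a connected network, that minimize $f=\sum_{i=1}^N f_i$, where agent $i$ has access only to the convex cost $f_i$. The classical algorithms for this problem alternate between averaging with neighbors and descending along local gradients. Jakovetić, Xavier, and Moura [1] asked how much such algorithms gain when the gradients are Lipschitz and bounded. For the algorithm of [2] they obtained the rate $k^{-2/3}$, up to a logarithm from the harmonic sum in their proof, and pointed out that this falls short of the centralized rate.

Later work followed two routes. The first keeps averaging and descent, and adds momentum or extra consensus rounds. It reaches $O(\log^2k/k^2)$ in $k$ rounds for smooth convex costs [4], [5], and $\exp(-c\sqrt k)$ for strongly convex costs [6]. The second route corrects the local gradients, through gradient differences or dual variables. It recovers linear convergence [7], [8], [9] and the rate $O(1/k^2)$ [10]. This leaves a basic question. Is the correction necessary, or could averaging and descent alone match the centralized rates, given enough memory and well chosen coefficients?

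**Main contribution.** We show that cancellation is necessary, and we determine how much it gains. We consider methods that communicate through a fixed matrix $W$, with second largest eigenvalue $\lambda\in(0,1)$, and use the same coefficients at all agents. To each method we assign a *cancellation ratio* $\chi$, which is one when all coefficients are nonnegative. For $\chi=k^\theta$, $\theta\in[0,1)$, the optimal worst-case value of $(f-f^\star)/N$ on the class of [1] is

$$(1+o(1))\,LR^2\left(\frac{\log(k/\chi)}{k\log(1/\lambda)}\right)^2 .$$

The leading constant is exact when $\lambda$ has an eigenvector without zero entries. Otherwise the formula is exact up to a factor that depends only on $W$. The lower bound holds even if the coefficients are chosen with full knowledge of the costs.

We prove two further results. On vertex-transitive networks, subtraction-free methods cannot converge linearly on locally strongly convex costs whose gradient bound is large enough. Also, with a horizon-dependent step-size, a subtraction-free method with one gradient and one exchange per iteration attains $O(k^{-4/3})$.

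The closest earlier lower bounds concern methods without memory. Reference [4] proves $\Omega(k^{-2/3})$ for the algorithm of [2] with power-law step-sizes. Reference [8] excludes linear convergence for a class of methods that update a single state by a consensus map and a gradient map. Reference [11] treats memoryless averaging. The bounds of [9] allow memory, but they also allow arbitrary linear combinations, so they do not separate the two routes.

Our proofs use several centralized tools. The lower bounds start from a smoothed maximum of affine functions of the kind used by Drori [12], and from Nesterov's chain [13]. The new element is a gate between consecutive pieces, which stays closed until the agents' disagreement has decayed. The upper bound combines the optimized gradient method of Kim and Fessler [14], in the simplified form of [15], with the inner consensus rounds of [4]. The new element there is an estimate showing that consensus errors do not accumulate, as they would in the inexact oracle analysis of [1], [4], [16].

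**Paper organization.** Section II defines the problem and the methods. Section III states the results, Section IV contains the proofs, and Section V concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and logarithms are natural. We put $J=\mathbf 1\mathbf 1^\top/N$. An $N\times N$ matrix acts blockwise on a stacked vector $x=(x_1,\dots,x_N)$, $x_i\in\mathbb R^d$. We write $\overline x=Jx$ and $\widetilde x=x-Jx$. For a polynomial $p$, the polynomial $|p|$ is obtained by replacing each coefficient with its absolute value.

## II. MODEL AND DISTRIBUTED GRADIENT METHODS

### A. Optimization and network models

The agents solve

$$\text{minimize}\quad f(x)=\textstyle\sum_{i=1}^N f_i(x),\qquad x\in\mathbb R^d. \tag{1}$$

Fix $L,G,R>0$.

*Assumption 1 (Optimization model)*

(a) Every $f_i$ is convex, and (1) has a solution $x^\star$ with $\|x^\star\|\le R$.

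(b) Every $\nabla f_i$ is $L$-Lipschitz.

(c) $\|\nabla f_i(x)\|\le G$ for all $i$ and $x$.

Let $\mathcal F$ be the class of such problems, over all finite dimensions $d$. We write $f^\star=f(x^\star)$ and $\nabla F(x)=(\nabla f_1(x_1),\dots,\nabla f_N(x_N))$. A convex function $\phi$ with $L$-Lipschitz gradient satisfies [13, Theorem 2.1.5]

$$\frac{\|\nabla\phi(x')-\nabla\phi(x)\|^2}{2L}\le\phi(x')-\phi(x)-\nabla\phi(x)^\top(x'-x)\le\frac L2\|x'-x\|^2. \tag{2}$$

*Assumption 2 (Network model)* The weight matrix $W$ is symmetric and stochastic, its off-diagonal entries are supported on the links of the network, and $\mu:=\|W-J\|<1$. Its second largest eigenvalue $\lambda$ is positive.

Among the eigenvectors for $\lambda$, fix one, $v$, with the largest support, scaled so that $\max_i|v_i|=1$. Then $\sum_iv_i=0$. Put

$$S=\{i:v_i\ne0\},\qquad \nu=|S|/N,\qquad \omega=\min_{i\in S}|v_i|.$$

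We call $W$ *vertex-transitive* if the permutations that preserve $W$ act transitively on the agents. Uniformly weighted rings, tori with equal sides, and hypercubes are examples. In this case no coordinate vanishes on the whole eigenspace, so $\nu=1$.

### B. Gossip methods and cancellation

**Gossip methods.** A gossip method with $k$ rounds makes finitely many gradient calls $s=1,2,\dots$. Call $s$ occurs after $k_s$ rounds, where $0\le k_1\le k_2\le\dots\le k$. It evaluates $\nabla F$ at

$$x(s)=-\sum_{r<s}p_{sr}(W)\,\nabla F(x(r)),\qquad \deg p_{sr}\le k_s-k_r, \tag{3}$$

where the $p_{sr}$ are real polynomials. The output $\widehat x$ has the same form, with $k$ in place of $k_s$. This describes all procedures that start from zero and apply gradient evaluations, multiplications by $W$, and linear combinations to stacked vectors. The agents may store and exchange any number of vectors.

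**Subtraction-free methods.** A gossip method is *subtraction-free* if all its polynomials have nonnegative coefficients. Examples are:

- the algorithm studied in [1], with any nonnegative step-sizes;
- unconstrained dual averaging [3] with the Euclidean proximal function;
- the methods of [6];
- variants of these with local steps or momentum buffers.

**Cancellation ratio.** A gossip method has *cancellation ratio at most* $\chi$ if every call $s$ satisfies

$$\sum_{r<s}|p_{sr}|(\lambda)\le\chi\,\Big|\sum_{r<s}p_{sr}(\lambda)\Big|. \tag{4}$$

Subtraction-free methods satisfy (4) with $\chi=1$. To interpret (4), suppose all past gradients equal $v$. The sum on the right then measures the disagreement in $x(s)$. The sum on the left is the bound on it given by the triangle inequality, as in [1, Lemma 5].

**Optimal gaps.** Let $E(k,\chi)$ be the infimum of

$$\sup_{\mathcal F}\ \max_i\ \frac{f(\widehat x_i)-f^\star}{N}$$

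over gossip methods with $k$ rounds and cancellation ratio at most $\chi$. Let $E_+(k)$ be the infimum over subtraction-free methods.

### C. A subtraction-free accelerated algorithm

Given a step-size $\alpha>0$ and a mixing matrix $P$, set $y(0)=z(0)=0$ and, for $t=1,\dots,n$,

$$\begin{aligned}x(t)&=\tfrac{t-1}{t+1}\,y(t-1)+\tfrac2{t+1}\,z(t-1),\\ y(t)&=P\big(x(t)-\alpha\nabla F(x(t))\big),\\ z(t)&=P\big(z(t-1)-\alpha t\,\nabla F(x(t))\big).\end{aligned} \tag{5}$$

The output is $y(n)$. We mostly take $P$ to be

$$P_m=W^m\prod_{\lambda'<0}\frac{W-\lambda'I}{1-\lambda'},\qquad m\ge1, \tag{6}$$

where $\lambda'$ runs over the distinct negative eigenvalues of $W$. This polynomial in $W$ has nonnegative coefficients and degree at most $m+N$. It satisfies $P_m\mathbf 1=\mathbf 1$ and $0\preceq P_m-J\preceq\lambda^mI$. With $P=P_m$, algorithm (5) is subtraction-free and uses at most $n(m+N)$ rounds.

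## III. CONVERGENCE RATE: STATEMENT OF THE RESULTS

In all asymptotic statements $k\to\infty$, with the network and the parameters of the class fixed.

*Theorem 1* Under Assumptions 1 and 2, put

$$\Delta(k)=LR^2\left(\frac{\log k}{k\log(1/\lambda)}\right)^2 .$$

(a) $(\nu-o(1))\,\Delta(k)\le E_+(k)\le(1+o(1))\,\Delta(k)$.

(b) For every $\theta\in[0,1)$,

$$(\nu-o(1))(1-\theta)^2\Delta(k)\le E(k,k^\theta)\le(1+o(1))(1-\theta)^2\Delta(k).$$

(c) For every $C>0$ there is $c>0$ such that $E(k,ck)>C/k^2$ for all large $k$.

For each $k$, the problem that gives a lower bound does not depend on the method.

The lower bounds therefore also cover coefficients that are random, adaptive, or chosen with knowledge of the $f_i$. By part (c), a gossip method with the centralized rate $O(1/k^2)$ must have cancellation ratio $\Omega(k)$. Part (a) also shows a loss in the dependence on the network. As $\lambda\to1$, the factor in $\Delta(k)$ behaves like $(1-\lambda)^{-2}$, whereas the corrected method of [10] has the factor $(1-\lambda)^{-1}$.

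Two restrictions are essential. If $W$ had no eigenvalue in $(0,1)$, then (6) would equal $J$. If agents could use different nonnegative coefficients, they could add their gradients along a spanning tree. In either case a centralized method could be simulated exactly.

Next, let $\mathcal F_\sigma\subset\mathcal F$ consist of the problems in which every $f_i$ is $\sigma$-strongly convex on the ball $\|x\|\le3R$. Assumption 1(c) excludes global strong convexity, and we make no claim about that case.

*Theorem 2* Let Assumption 2 hold with $W$ vertex-transitive, and let $0<\sigma\le L/2$ and $G\ge15\sigma R$. Let $D_+(k)$ be the infimum of $\sup_{\mathcal F_\sigma}\max_i\|\widehat x_i-x^\star\|$ over subtraction-free methods with $k$ rounds. Then, for all large $k$,

$$e^{-3s_k}\le D_+(k)\le e^{-s_k/3},\qquad s_k=(\sigma/L)^{1/4}\sqrt{k\log(1/\lambda)}.$$

Again the hard problem does not depend on the method.

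With signed coefficients, linear convergence on $\mathcal F_\sigma$ is possible, because $J$ is a polynomial in $W$.

The last result keeps the pattern of [1], with one gradient and one round per iteration. Each message now carries two vectors.

*Proposition 3* Let Assumptions 1(a), 1(b), and 2 hold, and fix any $c>0$. Run (5) for $n=k$ iterations with $P=(I+W)/2$ and $\alpha=ck^{-2/3}$. Then $f(y_i(k))-f^\star=O(k^{-4/3})$ at every agent.

The exponent is twice that of [1], and the rate improves on the $O(\log k/k)$ of the single-loop method in [4]. The step-size depends on the horizon, but not on $L$ or $W$.

## IV. CONVERGENCE RATE: PROOFS

Subsection IV-A proves the lower bound behind Theorem 1. Subsections IV-B and IV-C analyze algorithm (5). Subsection IV-D derives Theorem 1 and Proposition 3, and Subsection IV-E proves Theorem 2.

### A. A chain with gates

*Lemma 4* Let $\delta\in(0,1]$ and $n\ge\max\{2,\,8L^2R^2/G^2\}$. There is a problem in $\mathcal F$, with $d=2n$, that has the following property. If

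$$k\log\frac1\lambda\le(n-1)\log\frac{\delta\omega^2G\,(n-1)}{4eLR\,\chi}, \tag{7}$$

then every gossip method with $k$ rounds and cancellation ratio at most $\chi$ satisfies, at every agent,

$$\frac{f(\widehat x_i)-f^\star}N\ge\frac{\nu LR^2}{(1+\delta^2)^2(n+1+\log n)^2}. \tag{8}$$

*Proof:* Dividing the costs by $L$ replaces $G$ by $G/L$ and leaves (4) unchanged. We may therefore take $L=1$.

**The costs.** Write $x=(u,a)\in\mathbb R^n\times\mathbb R^n$, and put

$$M=\frac{R^2}{(1+\delta^2)^2(n+1+\log n)},\qquad b=\frac G{2\sqrt n},$$

$$\gamma_j=\sqrt{\frac M{j(j+1)}},\qquad \eta_j=\delta\gamma_j,\qquad c_j=\frac{(1+\delta^2)M}j .$$

Thus $c_j-c_{j+1}=\gamma_j^2+\eta_j^2$. For $i\in S$, define the convex functions

$$\ell_{ij}(u,a)=c_j-\gamma_ju_j+|v_i|\sum_{l=j}^n\eta_l|a_l|\quad(1\le j\le n),\qquad \ell_{i,n+1}=0,$$

and the Moreau envelope

$$\phi_i(x)=\min_{x'}\Big\{\max_j\ell_{ij}(x')+\tfrac12\|x-x'\|^2\Big\}.$$

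Set $f_i(u,a)=\phi_i(u,a)-b\,v_i\sum_la_l$ for $i\in S$, and $f_i=0$ for $i\notin S$.

The function $\phi_i$ is convex and nonnegative. Its gradient is 1-Lipschitz and equals $x-x'$, where $x'=(u',a')$ is the minimizer above. This gradient is a subgradient of $\max_j\ell_{ij}$ at $x'$. Hence there are weights $w_1,\dots,w_{n+1}\ge0$ with sum one, supported on the pieces that are maximal at $x'$, such that for $j\le n$

$$u'_j=u_j+w_j\gamma_j,\qquad a_j-a'_j\in|v_i|\,\eta_j\,(w_1+\dots+w_j)\,\partial|\cdot|(a'_j). \tag{9}$$

In particular,

$$\|\nabla\phi_i\|^2\le\gamma_1^2+\sum_j\eta_j^2\le2M\le2R^2/n\le G^2/4.$$

The linear term has gradient norm at most $G/2$, so Assumption 1(c) holds.

The linear terms cancel in the sum, so $f=\sum_{i\in S}\phi_i$. The point with $u_j=c_j/\gamma_j$ and $a=0$ has value zero. Its squared norm is $(1+\delta^2)^2M\sum_j(1+1/j)\le R^2$. Thus the problem lies in $\mathcal F$, and $f^\star=0$.

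Since $\ell_{in}\ge c_n-\gamma_nu_n$, every point with $u_n=0$ satisfies

$$\phi_i\ge c_n-\gamma_n^2/2\ge M/(n+1).$$

Such a point obeys (8). It remains to show that, under (7), no computed gradient has a nonzero $u_n$-component.

**The gate condition.** Define the *level* of a call as the largest $j$ such that $w_j>0$ at some agent in $S$. A call of level less than $j$ returns zero $u_j$-components. Let $T_j$ be the value of $k_s$ at the first call of level at least $j$.

Fix $j<n$, and suppose that $s$ is the first call of level greater than $j$. Choose an agent $i\in S$ and an index $j'>j$ with $w_{j'}>0$, and write $x_i(s)=(u,a)$. Then $w_j<1$, so $u'_j<u_j+\gamma_j$. If $j'\le n$, then $u_{j'}=0$ by (3), so $u'_{j'}\ge0$. Whether $j'\le n$ or $j'=n+1$, we obtain

$$0\ge\ell_{ij}(x')-\ell_{ij'}(x')>c_j-c_{j+1}-\gamma_j^2-\gamma_ju_j+|v_i|\eta_j|a'_j|.$$

By (9), $|a'_j|\ge|a_j|-\eta_j$. Using $c_j-c_{j+1}-\gamma_j^2=\eta_j^2$ and $|v_i|\le1$, we conclude that

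$$u_j>\delta\,|v_i|\,|a_j|. \tag{10}$$

We now bound both sides of (10) in terms of $\Lambda=\sum_{r<s}|p_{sr}|(\lambda)$.

**The size of $a_j$.** At every call $r<s$, all agents in $S$ have $w_1+\dots+w_j=1$. By (9), the $a_j$-component of $\nabla\phi_l$ at agent $l\in S$ is then the projection of $a_j$ onto $[-|v_l|\eta_j,|v_l|\eta_j]$.

Suppose that the $a_j$-components of $x(r)$, listed over all agents, form a multiple of $v$. Those of $-\nabla F(x(r))$ then form the vector $b_rv$, for a scalar $b_r$ with $|b_r-b|\le\eta_j$. Since $p(W)v=p(\lambda)v$, induction through (3) shows that this holds for all $r<s$. At call $s$ and agent $i$, (4) therefore gives

$$|a_j|=|v_i|\,\Big|\sum_{r<s}p_{sr}(\lambda)\,b_r\Big|,\qquad \Big|\sum_{r<s}p_{sr}(\lambda)\,b_r\Big|\ge\Big(\frac b\chi-\eta_j\Big)\Lambda. \tag{11}$$

**The size of $u_j$.** Only calls with $k_r\ge T_j$ contribute to $u_j$. Their polynomials $p_{sr}$ have degree at most $m:=T_{j+1}-T_j$, so $|p_{sr}|(1)\le\lambda^{-m}|p_{sr}|(\lambda)$. All $u_j$-components of gradients have modulus at most $\gamma_j$, and $W$ is stochastic. Hence

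$$u_j\le\gamma_j\lambda^{-m}\Lambda. \tag{12}$$

**Counting rounds.** By (10) and (12), $\Lambda>0$. Combining (10)–(12) gives

$$\gamma_j\lambda^{-m}>\delta\omega^2(b/\chi-\eta_j).$$

Now $\delta\omega^2\eta_j\le\gamma_j\lambda^{-m}$ and $\gamma_j\le R/(j\sqrt n)$. Therefore

$$\lambda^{-(T_{j+1}-T_j)}>\frac{\delta\omega^2b}{2\chi\gamma_j}\ge\frac{\delta\omega^2G\,j}{4R\chi}.$$

Suppose some call has level at least $n$. Multiply these inequalities over $j=1,\dots,n-1$, and use $(n-1)!\ge((n-1)/e)^{n-1}$ and $T_n-T_1\le k$. The result contradicts (7). Thus every output has $u_n=0$. ∎

### B. Disagreement estimate

In this subsection and the next, we consider (5) under Assumptions 1(a) and 1(b) only. The matrix $P$ is symmetric and satisfies

$$P\mathbf 1=\mathbf 1,\qquad 0\preceq\widetilde P:=P-J\preceq\varepsilon I,\qquad 0\le\varepsilon<1.$$

Let $\mathbf x^\star=(x^\star,\dots,x^\star)$, and put

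$$g^\star=\nabla F(\mathbf x^\star),\quad \zeta=\|g^\star\|,\quad g_t=\nabla F(x(t)),\quad h_t=g_t-g^\star,$$

$$A_t=\frac{t(t+1)}2,\qquad \Gamma=3\sum_{r\ge1}r^2\varepsilon^r .$$

Note that $Jg^\star=0$. For any sequences $h,e$ of stacked vectors indexed by $1,\dots,n$, with terms of index zero set to zero, define

$$\mathcal B(h,e)=\sum_{t=1}^nh_t^\top(A_te_t-A_{t-1}e_{t-1}),$$

$$\mathcal D_0(h)=\sum_{t=1}^n\big(A_{t-1}\|h_t-h_{t-1}\|^2+t\|h_t\|^2\big),\qquad \mathcal D(h)=\mathcal D_0(h)+A_n\|h_n\|^2 .$$

Then

$$2\mathcal B(h,h)=\mathcal D(h),\qquad \mathcal B(h,e)\le\sqrt{\mathcal D(h)}\,\Big(\sum_tt^2\|e_t\|^2\Big)^{1/2}. \tag{13}$$

The identity follows by expanding the squares. For the inequality, write

$$\mathcal B(h,e)=\sum_{t<n}A_t(h_t-h_{t+1})^\top e_t+A_nh_n^\top e_n,$$

and use Cauchy–Schwarz and $A_t\le t^2$. Below, $\mathcal D$ and $\mathcal D_0$ without an argument refer to $h_t=g_t-g^\star$.

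The next lemma writes the disagreement as a fixed linear function of the current gradient plus a remainder. The part of the linear term that depends on $h_t$ has a favorable sign, and this prevents errors from accumulating.

*Lemma 5* There is a matrix $K$, with $0\preceq K\preceq\Gamma I$, such that

$$\widetilde x(t)=\alpha(e_t-Kg_t),\qquad \Big(\sum_{t=1}^nt^2\|e_t\|^2\Big)^{1/2}\le\Gamma\big(3\sqrt{\mathcal D}+2\zeta\sqrt n\big). \tag{14}$$

Consequently,

$$\mathcal B(h,\widetilde x)\le3\alpha\Gamma\big(\mathcal D+n\zeta\sqrt{\mathcal D}\big). \tag{15}$$

*Proof:* By (5), $z(t-1)=-\alpha\sum_{s<t}sP^{t-s}g_s$ and

$$A_tx(t)=A_{t-1}P\big(x(t-1)-\alpha g_{t-1}\big)+t\,z(t-1).$$

Induction gives

$$A_tx(t)=-\alpha\sum_{s<t}\big[A_s+s(A_t-A_s)\big]P^{t-s}g_s .$$

Put $q_s=sg_s$ for $s\ge1$, and $q_s=0$ for $s\le0$. Substituting $r=t-s$ and applying $I-J$ yields

$$t\,\widetilde x(t)=-\alpha\sum_{r\ge1}\Big(2r+1-\frac{r(r+2)}{t+1}\Big)\widetilde P^{\,r}q_{t-r}.$$

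Take $K=\sum_{r\ge1}(2r+1)\widetilde P^{\,r}$, which satisfies $0\preceq K\preceq\Gamma I$. The first part of (14) then holds with

$$t\,e_t=\sum_{r\ge1}\widetilde P^{\,r}\Big[(2r+1)(q_t-q_{t-r})+\frac{r(r+2)}{t+1}\,q_{t-r}\Big].$$

Write $[\![e_t]\!]=(\sum_{t=1}^n\|e_t\|^2)^{1/2}$ for the norm of a sequence. We have

$$[\![q_t-q_{t-r}]\!]\le r\,[\![q_t-q_{t-1}]\!],\qquad [\![q_{t-r}/(t+1)]\!]\le[\![g_t]\!].$$

Also $q_t-q_{t-1}=(t-1)(h_t-h_{t-1})+g_t$ and $[\![g_t]\!]\le[\![h_t]\!]+\zeta\sqrt n$. Both $r(2r+1)$ and $r(r+2)$ are at most $3r^2$. Hence

$$[\![te_t]\!]\le\Gamma\big([\![(t-1)(h_t-h_{t-1})]\!]+2[\![h_t]\!]+2\zeta\sqrt n\big).$$

Since $(t-1)^2\le2A_{t-1}$, the first two terms in parentheses sum to at most $\sqrt{6\mathcal D}$. This proves (14).

For (15), split

$$\mathcal B(h,\widetilde x)=\alpha\big[\mathcal B(h,e)-\mathcal B(h,Kh)-\mathcal B(h,Kg^\star)\big].$$

The first term is bounded by (13) and (14). For the second, $\mathcal B(h,Kh)=\frac12\mathcal D(K^{1/2}h)\ge0$. For the third,

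$$|\mathcal B(h,Kg^\star)|=\Big|\sum_tt\,h_t^\top Kg^\star\Big|\le\Gamma\zeta\sqrt{A_n\mathcal D}\le\Gamma\zeta n\sqrt{\mathcal D}.$$

Adding the three bounds gives (15). ∎

### C. Optimality gap of algorithm (5)

*Lemma 6* Suppose that $\alpha L<1$ and $\rho:=6\alpha L\Gamma/(1-\alpha L)\le1/2$. Then, at every agent,

$$\sqrt{f(y_i(n))-f^\star}\le X+5\rho\sqrt N\Big(X+\frac\zeta{\sqrt L}\Big),\qquad X:=\frac{\sqrt N\,R}{n\sqrt\alpha}. \tag{16}$$

*Proof:* On stacked vectors, define

$$H(x)=\sum_i\big[f_i(x_i)-f_i(x^\star)-\nabla f_i(x^\star)^\top(x_i-x^\star)\big].$$

This function is convex, has $L$-Lipschitz gradient, and attains its minimum zero at $\mathbf x^\star$. Moreover, $\nabla H(x(t))=h_t$ and $H(u,\dots,u)=f(u)-f^\star$. By (2), $\|\nabla H\|^2\le2LH$, and so $\sqrt H$ is Lipschitz with constant $\sqrt{L/2}$.

**The main inequality.** Write $H_t=H(x(t))$. Apply the left inequality of (2) at $x=x(t)$ twice: with $x'=x(t-1)$ and weight $A_{t-1}$, and with $x'=\mathbf x^\star$ and weight $t$. Summing over $t$ gives

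$$A_nH_n\le\mathcal B(\overline h,\overline x-\mathbf x^\star)+\mathcal B(h,\widetilde x)-\frac{\mathcal D_0}{2L}. \tag{17}$$

Since $JP=J$ and $Jg_t=\overline h_t$, the averages satisfy

$$A_t\overline x(t)-A_{t-1}\overline x(t-1)=t\,\overline z(t-1)-\alpha A_{t-1}\overline h_{t-1},\qquad \overline z(t)=\overline z(t-1)-\alpha t\,\overline h_t .$$

The second relation implies

$$t\,\overline h_t^\top(\overline z(t-1)-\mathbf x^\star)=\frac{\|\overline z(t-1)-\mathbf x^\star\|^2-\|\overline z(t)-\mathbf x^\star\|^2}{2\alpha}+\frac{\alpha t^2}2\|\overline h_t\|^2 .$$

Using $t^2/2\le A_t$, (13), and $\mathcal D_0(\overline h)\le\mathcal D_0$, we get

$$\mathcal B(\overline h,\overline x-\mathbf x^\star)\le\frac{NR^2}{2\alpha}+\alpha\mathcal B(\overline h,\overline h)\le\frac{NR^2}{2\alpha}+\frac\alpha2\big(\mathcal D_0+A_n\|\overline h_n\|^2\big). \tag{18}$$

Put $\beta=(1-\alpha L)/(2L)$, so that $3\alpha\Gamma=\rho\beta$, and let

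$$V=A_n\Big(H_n-\frac\alpha2\|\overline h_n\|^2\Big)+\beta\mathcal D_0 .$$

From $H_n\ge\|h_n\|^2/(2L)$ we have $V\ge\beta\mathcal D$. Then (15), (17), and (18) give

$$V\le\frac{NR^2}{2\alpha}+\rho V+\rho n\zeta\sqrt{\beta V}.$$

Solve this quadratic inequality in $\sqrt V$, using $(1-\rho)^{-1/2}\le1+\rho$, $A_n\ge n^2/2$, and $2\beta\le1/L$. The result is

$$Z:=\sqrt{V/A_n}\le(1+\rho)X+2\rho\zeta/\sqrt L. \tag{19}$$

**The gap at agent $i$.** Let $x^+=x(n)-\alpha\overline h_n=\overline y(n)+\widetilde x(n)$. By the right inequality of (2),

$$H(x^+)\le H_n-\frac\alpha2\|\overline h_n\|^2\le Z^2.$$

Put $Q=\zeta+Z/\sqrt\beta$. Both $\|h_n\|$ and $\sqrt{\mathcal D}/n$ are at most $Z/\sqrt\beta$. Hence $\|g_n\|\le Q$, and (14) gives $\|\widetilde x(n)\|\le4\alpha\Gamma Q$. Since $\varepsilon\le\min\{1,\Gamma\}$, we also have

$$\|\widetilde y(n)\|\le\varepsilon(\|\widetilde x(n)\|+\alpha Q)\le5\alpha\Gamma Q.$$

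The distance from $(y_i(n),\dots,y_i(n))$ to $x^+$ is thus at most $9\sqrt N\alpha\Gamma Q=3\sqrt N\rho\beta Q$. By the Lipschitz property of $\sqrt H$,

$$\sqrt{f(y_i(n))-f^\star}\le Z+\tfrac32\rho\sqrt N\big(Z+\zeta/\sqrt L\big).$$

Substituting (19) and using $\rho\le1/2$ proves (16). ∎

### D. Proofs of Theorem 1 and Proposition 3

*Proof of Theorem 1:* We treat the lower bounds first.

**Lower bounds.** Fix $\theta\in[0,1)$ and $\delta\in(0,1]$. Apply Lemma 4 with $\chi=k^\theta$ and

$$n-1=\left\lceil\frac{(1+\delta)\,k\log(1/\lambda)}{(1-\theta)\log k}\right\rceil .$$

The logarithm on the right of (7) is $(1-\theta-o(1))\log k$, so (7) holds for large $k$. By (8),

$$\liminf_{k\to\infty}\frac{E(k,k^\theta)}{\Delta(k)}\ge\frac{\nu(1-\theta)^2}{(1+\delta^2)^2(1+\delta)^2}.$$

Letting $\delta\to0$ gives the lower bound in (b). The one in (a) follows from $E_+(k)\ge E(k,1)$.

For (c), take $\delta=1$ and $n-1=\lceil\tau k\rceil$, with $\tau>0$ so small that $\nu LR^2/(4\tau^2)>C$. If $\chi=ck$ and $c$ is small enough, the logarithm on the right of (7) is at least $\tau^{-1}\log(1/\lambda)$. Then (7) holds, and (8) proves the claim.

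**Upper bound without subtraction.** Fix $\delta\in(0,1)$. Run (5) with $\alpha=(1-\delta)/L$, $P=P_m$, and

$$m=\left\lceil\frac{\log k}{\log(1/\lambda)}\right\rceil,\qquad n=\left\lfloor\frac k{m+N}\right\rfloor .$$

Here $\varepsilon=\lambda^m\le1/k$, so $\rho=O(1/k)$. Since $\zeta\le\sqrt NG$, we have $\rho\zeta=O(1/k)=o(1/n)$. Lemma 6 gives, uniformly on $\mathcal F$,

$$\frac{f(y_i(n))-f^\star}N\le(1+o(1))\frac{LR^2}{(1-\delta)n^2}. \tag{20}$$

Since $n\sim k\log(1/\lambda)/\log k$, letting $\delta\to0$ proves (a), and also (b) for $\theta=0$.

**Upper bound with partial cancellation.** Let $0<\theta<1$. We use a damped version of the usual linear correction of local costs; see, e.g., [17].

First run the preceding method for $k'=\lfloor k/\log k\rfloor$ rounds, and let $\widehat g$ be the value of $\nabla F$ at its output. For any $u\in\mathbb R^d$, the inequality $\|\nabla H\|^2\le2LH$ gives

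$$\|\nabla f_i(u)-\nabla f_i(x^\star)\|^2\le2L(f(u)-f^\star).$$

Hence $\|\widehat g-g^\star\|=O(\log^2k/k)$.

Let $\pi$ be a polynomial of degree less than $N$ with $\pi(W)=I-J$. In particular, $\pi(\lambda)=1$. Put $\tau=(1+|\pi|(\lambda))k^{-\theta}$, which is less than one for large $k$. In at most $N$ rounds, the agents compute

$$w=(1-\tau)\,\pi(W)\,\widehat g .$$

The modified costs $f_i(x)-w_i^\top x$ still sum to $f$ and satisfy Assumptions 1(a) and 1(b). Their stacked gradient at $\mathbf x^\star$ is

$$\tau g^\star+(1-\tau)(I-J)(g^\star-\widehat g),$$

whose norm is $O(k^{-\theta})$.

Now run (5) from zero on the modified costs, with $\alpha=(1-\delta)/L$, $P=P_m$, and

$$m=\left\lceil\frac{(1-\theta)\log k}{\log(1/\lambda)}\right\rceil,\qquad n=\left\lfloor\frac{k-k'-N}{m+N}\right\rfloor .$$

In Lemma 6 we have $\rho=O(k^{\theta-1})$ and $\zeta=O(k^{-\theta})$. Again $\rho\zeta=O(1/k)=o(1/n)$. Thus (20) holds, now with $n\sim k\log(1/\lambda)/((1-\theta)\log k)$.

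It remains to check (4). The calls of the first phase are subtraction-free. A call of the second phase has the form

$$-\sum_rp_r(W)\big[\nabla F(x(r))-(1-\tau)\pi(W)\widehat g\big],$$

where the $p_r$ have nonnegative coefficients. Put $\Lambda=\sum_rp_r(\lambda)$. The signed sum in (4) equals $\tau\Lambda$, and the left side of (4) is at most $(1+|\pi|(\lambda))\Lambda=k^\theta\tau\Lambda$. So the cancellation ratio is at most $k^\theta$. Letting $\delta\to0$ completes the proof. ∎

*Proof of Proposition 3:* Lemma 6 applies for large $k$, with $\varepsilon=(1+\lambda)/2$. Here $\Gamma$ and $\zeta$ are constants, while $\rho$ and $X$ are $O(k^{-2/3})$. Squaring (16) gives the result. ∎

### E. Proof of Theorem 2

*Proof:* For the lower bound we use a chain whose successive gates take longer and longer to open.

**The costs.** By vertex-transitivity, the projector onto the eigenspace of $\lambda$ has constant diagonal. Take a matrix whose columns form an orthonormal basis of this eigenspace, and rescale its rows by their common norm. We obtain unit vectors $\xi_1,\dots,\xi_N$ with

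$$\sum_lW_{il}\xi_l=\lambda\xi_i,\qquad \sum_i\xi_i=0.$$

Put $B=3R$ and $\ell=(L-\sigma)/5$, and define $q\in(0,1)$ by $(1-q)^2/q=\sigma/\ell$. Since $(1-q)^2/q=4\sinh^2(\frac12\log q)$,

$$\log(1/q)\le\sqrt{\sigma/\ell}\le\sqrt{10\sigma/L}. \tag{21}$$

Let $\gamma_j=c(1-q)q^j$, with $c>0$ chosen below. Let $\varphi_j$ be a scalar function with derivative $\varphi_j'(t)=\min\{\max\{t,0\},\gamma_j\}$. Let $\psi$ be the radial Huber function, with $\nabla\psi(x)=\sigma x\min\{1,B/\|x\|\}$.

Write $x=(u,a)$, with $u\in\mathbb R^n$ and $a$ in the space of the $\xi_i$. With the convention $u_{n+1}=0$, define

$$f_i(x)=\psi(x)-3\sigma B\,\xi_i^\top a-\ell\gamma_0u_1+\ell\sum_{j=1}^n\varphi_j\Big(u_j-u_{j+1}-\frac{\xi_i^\top a}{\sqrt n}\Big).$$

These costs are convex, and they are $\sigma$-strongly convex on $\|x\|\le B$. The linear map from $x$ to the arguments of the $\varphi_j$ has norm at most $\sqrt5$. So $\nabla f_i$ is Lipschitz with constant $\sigma+5\ell=L$.

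Choose $c$, independently of $n$, so small that $c^2\sum_{j\ge1}q^{2j}\le R^2$ and the last two terms of $f_i$ together have gradient norm at most $\sigma B$. Then $\|\nabla f_i\|\le5\sigma B\le G$.

At the point $u_j=cq^j$, $a=0$, the $u_j$-derivative of every $f_i$ is

$$\sigma cq^j+\ell(\gamma_j-\gamma_{j-1})=0.$$

The $a$-derivatives sum to zero, because $\sum_i\xi_i=0$. This point is therefore the solution $x^\star$, and the problem lies in $\mathcal F_\sigma$.

**Reduction by symmetry.** Denote by $(u;b)$ the stacked vector whose $i$-th block is $(u,b\xi_i)$, where $b\in\mathbb R$. Multiplication by $W$ maps it to $(u;\lambda b)$. The map $-\nabla F$ sends it to a vector $(u^-;b^-)$ of the same form, with

$$b^-\ge3\sigma B-\sigma B=2\sigma B.$$

Hence every call of a subtraction-free method is made at some $(u;b)$ with $b\ge0$.

**Counting rounds.** Let $T_j$ be the value of $k_s$ at the first call whose gradient has a nonzero $u_l$-component for some $l\ge j$. Fix $j<n$, and put

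$$\kappa(t)=\frac{\ell\gamma_{j-1}}{\sigma B}\,\lambda^{-(t-T_j)}.$$

We claim that every call $s$ with $\kappa(k_s)\le1/\sqrt n$ satisfies

$$u^-_l=0\quad(l>j),\qquad |u_j^-|\le\kappa(k_s)\,b^-. \tag{22}$$

This is immediate before the call that defines $T_j$. From that call on, we argue by induction. Nonnegativity of the coefficients gives $p_{sr}(1)\le\lambda^{-(k_s-k_r)}p_{sr}(\lambda)$. By (3) and the induction hypothesis, the query $(u;b)$ of call $s$ thus has

$$u_l=0\quad(l>j),\qquad |u_j|\le\kappa(k_s)\,b\le b/\sqrt n .$$

The arguments of $\varphi_j,\dots,\varphi_n$ are then nonpositive, which proves the first part of (22). The $u_j$-component of $\nabla\psi$ has modulus at most $\sigma B\kappa(k_s)$. Since $k_s\ge T_j$,

$$|u_j^-|\le\ell\gamma_{j-1}+\sigma B\kappa(k_s)\le2\sigma B\kappa(k_s)\le\kappa(k_s)\,b^-.$$

This proves the claim.

It follows that $\kappa(T_{j+1})>1/\sqrt n$ whenever $T_{j+1}$ is defined. If some gradient has a nonzero $u_n$-component, we may take logarithms and sum over $j<n$ to obtain

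$$k\log(1/\lambda)\ge\tfrac12n^2\log(1/q)-O(n\log n).$$

This fails for a suitable $n=(1+o(1))\sqrt{2k\log(1/\lambda)/\log(1/q)}$. For that $n$, every output has $u_n=0$. By (21),

$$\|\widehat x_i-x^\star\|\ge cq^n\ge\exp\big(-(40^{1/4}+o(1))\,s_k\big).$$

Since $40^{1/4}<3$, the lower bound follows.

**Upper bound.** We restart algorithm (5). A *stage* runs (5) for $n_0=\lceil4\sqrt{L/\sigma}\rceil$ iterations with $\alpha=1/(2L)$, starting from $y(0)=z(0)=w$. Denote its output by $\mathcal S_P(w)$. The first stage starts at zero, and each later stage starts at the preceding output. With $P=P_m$, this method is subtraction-free.

Suppose first that $P=J$, and that all agents start at one point at distance $D\le2R$ from $x^\star$. Lemma 6, translated to that point and applied with $\varepsilon=0$, bounds the gap after the stage by $2NLD^2/n_0^2\le N\sigma D^2/8$. On $\mathcal F_\sigma$,

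$$f(x)-f^\star\ge\frac{N\sigma}2\min\{\|x-x^\star\|,2R\}^2 .$$

So the stage reduces the distance to at most $D/2$.

Now let $P=P_m$ and $\varepsilon=\lambda^m$. A stage consists of a fixed number of Lipschitz operations, and it applies $P$ only to bounded vectors when $w$ is bounded. Thus, for $\|w-\mathbf x^\star\|\le3\sqrt NR$,

$$\|\mathcal S_P(w)-\mathcal S_J(Jw)\|\le C(\|\widetilde w\|+\varepsilon),\qquad \|(I-J)\mathcal S_P(w)\|\le C\varepsilon,$$

where $C$ depends only on $N,L,G,R,\sigma$.

Let $D_j$ be the distance from the agents' average to $x^\star$ after $j$ stages. For small $\varepsilon$, induction shows that the disagreement stays at most $C\varepsilon$, that $D_j\le2R$, and that

$$D_{j+1}\le D_j/2+C(C+1)\varepsilon .$$

Run $T$ stages with $m=\lceil T\log2/\log(1/\lambda)\rceil$. Every agent then ends within $O(2^{-T})$ of $x^\star$, and at most $Tn_0(m+N)$ rounds are used. A budget of $k$ rounds allows

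$$T=(1-o(1))\sqrt{\frac{k\log(1/\lambda)}{n_0\log2}} .$$

Since $n_0\le5\sqrt{L/\sigma}$ and $\sqrt{(\log2)/5}>1/3$, the error is at most $e^{-s_k/3}$ for large $k$. ∎

## V. CONCLUSION

For methods with a fixed weight matrix, a positive second eigenvalue, and coefficients common to all agents, averaging and descent cannot reach the centralized rate on convex costs with Lipschitz, bounded gradients. Their optimal rate is $\Theta(\log^2k/k^2)$, and the rate $O(1/k^2)$ requires cancellation by a factor $\Omega(k)$. When the second eigenvalue has an eigenvector without zero entries, we found the exact leading constant for every cancellation ratio $k^\theta$, $\theta\in[0,1)$. Under the local strong convexity conditions of Theorem 2, the absence of subtraction turns a linear rate into $\exp(-\Theta(\sqrt k))$. The leading constant for networks with $\nu<1$ remains open.

## REFERENCES

[1] D. Jakovetić, J. Xavier, and J. M. F. Moura, "Convergence rate analysis of distributed gradient methods for smooth optimization," in *Proc. 20th Telecommunications Forum (TELFOR)*, 2012.

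[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, no. 1, 2009.

[3] J. Duchi, A. Agarwal, and M. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Trans. Autom. Control*, vol. 57, no. 3, 2012.

[4] D. Jakovetić, J. Xavier, and J. M. F. Moura, "Fast distributed gradient methods," *IEEE Trans. Autom. Control*, vol. 59, no. 5, 2014, arXiv:1112.2972.

[5] H. Li, C. Fang, W. Yin, and Z. Lin, "Decentralized accelerated gradient methods with increasing penalty parameters," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[6] A. S. Berahas, R. Bollapragada, N. S. Keskar, and E. Wei, "Balancing communication and computation in distributed optimization," *IEEE Trans. Autom. Control*, vol. 64, no. 8, 2019, arXiv:1709.02999.

[7] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM J. Optim.*, vol. 25, no. 2, 2015.

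[8] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 3, 2018, arXiv:1605.07112.

[9] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017, arXiv:1702.08704.

[10] J. Xu, Y. Tian, Y. Sun, and G. Scutari, "Accelerated primal-dual algorithms for distributed smooth convex optimization over networks," in *Proc. AISTATS*, 2020.

[11] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," 2010, arXiv:1003.5941.

[12] Y. Drori, "The exact information-based complexity of smooth convex minimization," *J. Complexity*, vol. 39, 2017.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[14] D. Kim and J. A. Fessler, "Optimized first-order methods for smooth convex minimization," *Math. Program.*, vol. 159, 2016.

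[15] C. Park, J. Park, and E. K. Ryu, "Factor-$\sqrt2$ acceleration of accelerated gradient methods," *Appl. Math. Optim.*, vol. 88, 2023.

[16] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Math. Program.*, vol. 146, 2014.

[17] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," in *Proc. ICML*, 2014.
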